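# A Short Proof of Stability for Sparsified Laplacian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sadhanala, Wang and Tibshirani gave two bounds on how far a Laplacian smoothing estimate can move when its graph is replaced by a spectral sparsifier. We prove both bounds at once, with smaller right-hand sides, by subtracting the two normal equations and applying the inequality $2ab\le a^2+b^2$ twice. The proof needs no comparison of objective values, matrix square roots, or eigenvalues. A separate short calculation gives the best possible constants, and extends the bounds to logistic, missing data, and regression problems.

## 1 INTRODUCTION

We revisit the stability of smoothing on a graph under sparsification. Let $G$ be an undirected graph on $\{1,\dots,n\}$ with edge set $E$ and nonnegative weights $w_{ij}$. Its Laplacian $L$ is the symmetric positive semidefinite matrix with $x^TLx=\sum_{(i,j)\in E}w_{ij}(x_i-x_j)^2$. Let $\tilde L$ be the Laplacian of a second graph on the same vertices, typically a much sparser one. For a convex loss $f$ and tuning parameters $\lambda,\lambda'\ge0$, the estimates to be compared are

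$$\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^n}\ f(\beta)+\lambda\beta^TL\beta,\qquad
\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ f(\theta)+\lambda'\theta^T\tilde L\theta. \tag{1}$$

The main case is the Gaussian loss $f(\beta)=\|y-\beta\|_2^2$, with $y\in\mathbb R^n$ arbitrary. The estimates then solve the normal equations

$$\hat\beta+\lambda L\hat\beta=y=\hat\theta+\lambda'\tilde L\hat\theta. \tag{2}$$

For $\sigma\ge1$, we call symmetric positive semidefinite matrices $A,B$ *$\sigma$ spectrally similar* when

$$x^TAx\le\sigma\,x^TBx\quad\text{and}\quad x^TBx\le\sigma\,x^TAx\qquad\text{for all }x. \tag{3}$$

### 1.1 Stability After Sparsification

Let $\epsilon\ge0$, and suppose $L,\tilde L$ are $(1+\epsilon)$ spectrally similar. The main theorem of Sadhanala, Wang and Tibshirani [4, Theorem 1] says that, for the Gaussian loss and every $\lambda\ge0$,

$$\|\hat\theta-\hat\beta\|_2^2\le\lambda(1+2\epsilon)\,|\hat\theta^T\tilde L\hat\theta-\hat\beta^TL\hat\beta|+3\lambda\epsilon\,\hat\beta^TL\hat\beta\qquad\text{if }\lambda'=\lambda, \tag{4}$$

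$$\|\hat\theta-\hat\beta\|_2^2\le2\lambda(1+2\epsilon)\,\hat\beta^TL\hat\beta\qquad\text{if }\lambda'=2\lambda. \tag{5}$$

The purpose of doubling the tuning parameter in (5) is to remove $\hat\theta$ from the right-hand side. Are two arguments needed? We show that one suffices. The penalty of $\hat\theta$ cancels without any doubling, and doubling only changes the constant $\sigma$ in (3).

### 1.2 An Illustrative Example

Take $\tilde L=(1+\epsilon)L$, and let $y$ be an eigenvector of $L$ with eigenvalue $\rho>0$. Let $\lambda>0$ and $\lambda'=r\lambda$ with $r\in\{1,2\}$, and write $\sigma=r(1+\epsilon)$ and $u=\lambda\rho$. By (2), $\hat\beta=y/(1+u)$ and $\hat\theta=y/(1+\sigma u)$, so

$$\frac{\|\hat\theta-\hat\beta\|_2^2}{\lambda\hat\beta^TL\hat\beta}=\frac{(\sigma-1)^2u}{(1+\sigma u)^2}. \tag{6}$$

Here $r$ and $\epsilon$ enter only through $\sigma$. At $u=1/\sigma$ the ratio is $(\sigma-1)^2/(4\sigma)$, which will turn out to be the worst case over all graphs and data.

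### 1.3 Summary of Results

- Our main contribution is the proof in Section 2.2. It establishes (4) and (5) for all $\epsilon,\lambda\ge0$, and depends on no other result. It also removes the first term of (4), divides the second by 3, and halves (5).
- We find the optimal constants for both choices of $\lambda'$ (Section 2.3).
- We recover the other two stability theorems of [4] from one statement about strongly convex losses (Section 3).

## 2 SPECTRAL SPARSIFICATION

### 2.1 Review: Sparsifiers and Earlier Proofs

Spectral sparsifiers are due to Spielman and Teng [6], and [5] constructed them with $O(n\log n/\epsilon^2)$ edges. We know of two earlier routes from property (3) to stability of the estimates in (2).

The first is that of [4, Supplement, Section A.1], which treats (4) and (5) in separate parts. For (4), it compares the sparsified objective at $\hat\theta$ and $\hat\beta$, applies spectral similarity, rearranges twice, and inserts the normal equation for $\hat\beta$. This leads to the intermediate inequality

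$$\|\hat\theta-\hat\beta\|_2^2\le2\lambda\hat\theta^TL\hat\beta-\lambda(1-\epsilon)\hat\beta^TL\hat\beta-\lambda\hat\theta^T\tilde L\hat\theta. \tag{7}$$

The argument continues with the Cauchy–Schwarz inequality for $L^{1/2}\hat\theta$ and $L^{1/2}\hat\beta$. The idea of controlling a cross term by the two penalties, which we also use, comes from there.

The second route uses resolvents. Calandriello, Koutis, Lazaric and Valko [2] bounded the smoothing error for sparsifiers that may also have additive error. When $(1-\eta)L\preceq\tilde L\preceq(1+\eta)L$ with $\eta<1$, and $\lambda'=\lambda$, their bound is

$$\|\hat\theta-\hat\beta\|_2^2\le\frac{\eta^2}{4(1-\eta)}\,\lambda\hat\beta^TL\hat\beta. \tag{8}$$

(We quote this form from memory, and none of our proofs uses it.) Thus a bound free of $\hat\theta$ at $\lambda'=\lambda$ is not new, and neither is the quadratic dependence on the accuracy. With $A=\lambda L$ and $B=\lambda\tilde L$, one can derive (8) from

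$$\hat\theta-\hat\beta=\big[(I+B)^{-1}B^{1/2}\big]\big[(B^+)^{1/2}(A-B)(A^+)^{1/2}\big]A^{1/2}\hat\beta.$$

This factorization uses the equality of the null spaces of $A$ and $B$. The first bracket is then bounded by the spectral theorem, and the second by a relative perturbation estimate such as [3, Lemma 1.9]. The bound (8) diverges as $\eta\to1$. It also does not apply directly to (5), since $2\tilde L$ may exceed $2L$.

Our first step, subtracting two equations and testing against the difference of their solutions, is the standard energy argument from elliptic equations and monotone operator theory.

### 2.2 Stability Bounds for Gaussian Smoothing

**Theorem 1.** *Let $L,\tilde L$ be $(1+\epsilon)$ spectrally similar, let $\lambda\ge0$, and let $\hat\beta,\hat\theta$ be the estimates (1) for the Gaussian loss.*

*(a) If $\lambda'=\lambda$, then $\|\hat\theta-\hat\beta\|_2^2\le\lambda\epsilon\,\hat\beta^TL\hat\beta$.*

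*(b) If $\lambda'=2\lambda$, then $\|\hat\theta-\hat\beta\|_2^2\le\lambda(1+2\epsilon)\,\hat\beta^TL\hat\beta$.*

*In particular, (4) and (5) hold.*

**Proof.** The matrices $A=\lambda L$ and $B=\lambda'\tilde L$ satisfy (3), with $\sigma=1+\epsilon$ in (a) and $\sigma=2(1+\epsilon)$ in (b). By (2), $\hat\theta-\hat\beta=A\hat\beta-B\hat\theta$. Taking the inner product with $\hat\theta-\hat\beta$ gives

$$\|\hat\theta-\hat\beta\|_2^2=\hat\theta^TA\hat\beta+\hat\theta^TB\hat\beta-\hat\beta^TA\hat\beta-\hat\theta^TB\hat\theta. \tag{9}$$

Expand $(\sigma\hat\beta-\hat\theta)^TA(\sigma\hat\beta-\hat\theta)\ge0$ and $(\hat\beta-\hat\theta)^TB(\hat\beta-\hat\theta)\ge0$, and use (3):

$$\begin{aligned}
2\hat\theta^TA\hat\beta&\le\sigma\hat\beta^TA\hat\beta+\sigma^{-1}\hat\theta^TA\hat\theta&&\le\sigma\hat\beta^TA\hat\beta+\hat\theta^TB\hat\theta,\\
2\hat\theta^TB\hat\beta&\le\hat\beta^TB\hat\beta+\hat\theta^TB\hat\theta&&\le\sigma\hat\beta^TA\hat\beta+\hat\theta^TB\hat\theta.
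\end{aligned} \tag{10}$$

Substituting in (9) yields $\|\hat\theta-\hat\beta\|_2^2\le(\sigma-1)\hat\beta^TA\hat\beta$, which is both (a) and (b). ∎

**Remark 1.** The simplification over [4] has three sources. Using both normal equations gives the identity (9) in one step, in place of the derivation of (7). The weights in (10) make $\hat\theta^TB\hat\theta$ cancel, so the two fitted penalties never have to be compared. Finally, absorbing the tuning parameters into $A,B$ makes (a) and (b) the same statement.

**Remark 2.** Each line of (10) is the scalar inequality $2ab\le a^2+b^2$ summed over the edges of one graph, followed by one half of (3). None of the matrix analysis behind (8) is needed. In fact, spectral similarity is used at only two vectors: it suffices that $\hat\theta^TL\hat\theta\le(1+\epsilon)\hat\theta^T\tilde L\hat\theta$ and $\hat\beta^T\tilde L\hat\beta\le(1+\epsilon)\hat\beta^TL\hat\beta$.

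### 2.3 Optimal Constants

The proof of (4) and (5) is now complete. Applying (3) at two other vectors gives the exact worst case.

**Theorem 2.** *In the setting of Theorem 1, let $\sigma=1+\epsilon$ in case (a) and $\sigma=2(1+\epsilon)$ in case (b). Then*

$$\|\hat\theta-\hat\beta\|_2^2\le\frac{(\sigma-1)^2}{4\sigma}\,\lambda\hat\beta^TL\hat\beta. \tag{11}$$

*In each case, for every $\epsilon\ge0$ and every Laplacian $L\ne0$, equality holds for some $\tilde L,y,\lambda$ with $\lambda\hat\beta^TL\hat\beta>0$.*

This theorem and the next are proved in the supplement below.

**Remark 3.** The optimal constants are $\epsilon^2/(4(1+\epsilon))$ in case (a) and $(1+2\epsilon)^2/(8(1+\epsilon))$ in case (b). The hypothesis of (8) implies spectral similarity with $\sigma=1/(1-\eta)$, and for this value (11) is exactly (8).

## 3 EXTENSIONS

The Gaussian loss entered only through (9). For a strongly convex loss, that identity becomes an inequality in the direction we need.

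**Theorem 3.** *Let $K\subseteq\mathbb R^n$ be convex, and let $f:K\to\mathbb R$ be such that $f(x)-\mu\|x\|_2^2$ is convex for some $\mu>0$. Let $\hat\beta,\hat\theta$ minimize the two criteria in (1) over $K$, with $L,\tilde L,\lambda,\lambda'$ as in Theorem 1. Then (11), and hence (4) and (5), hold with their right-hand sides divided by $\mu$.*

**Remark 4 (logistic smoothing).** Let $f(\beta)=\sum_i[-y_i\beta_i+\log(1+e^{\beta_i})]$ and $\pi(b)=1/(1+e^{-b})$. For $\delta>0$, on the box $K=\{x:\delta\le\pi(x_i)\le1-\delta\text{ for all }i\}$, the Hessian of $f$ is diagonal with entries $\pi(x_i)(1-\pi(x_i))\ge\delta(1-\delta)$. So we may take $1/\mu=2/(\delta(1-\delta))$. If the unconstrained solution $\hat\beta$ lies in $K$, it is also the minimizer over $K$. This gives [4, Theorem 2].

**Remark 5 (missing data and regression).** Let $f(\beta)=\sum_{i\in\Omega}\ell(x_i^T\beta;y_i)+\mu\|\beta-v\|_2^2$, where $\Omega$ indexes the observed responses, $x_i$ are predictors, $v$ is fixed, and $\ell$ is convex in its first argument. Taking $K=\mathbb R^n$ gives [4, Theorem 3]. Smoothness of $\ell$ is not required.

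## 4 DISCUSSION

The two Gaussian stability bounds of [4] follow from a single inequality, proved by one subtraction and two squares. A different pair of squares gives the optimal constant. The arguments use only positive semidefiniteness and (3), so they apply to any pair of spectrally similar quadratic penalties. The constant in (11) is a worst case over all such pairs, and a particular random sparsifier may do better.

## SUPPLEMENT

As before, $A=\lambda L$ and $B=\lambda'\tilde L$ are $\sigma$ spectrally similar.

### A.1 Proof of Theorem 2

We claim that, for all $\beta,\theta\in\mathbb R^n$,

$$(\theta-\beta)^T(A\beta-B\theta)\le\frac{(\sigma-1)^2}{4\sigma}\,\beta^TA\beta. \tag{A.1}$$

If $\sigma=1$, then $A=B$ and the left side is $-(\theta-\beta)^TA(\theta-\beta)\le0$. Suppose $\sigma>1$. By (3), $P=\sigma A-B$ and $Q=\sigma B-A$ are positive semidefinite. They satisfy

$$P+\sigma Q=(\sigma^2-1)B,\qquad P+Q=(\sigma-1)(A+B),\qquad\sigma P+Q=(\sigma^2-1)A.$$

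With $c=(\sigma+1)/2$, it follows that

$$\begin{aligned}
0&\le(\theta-c\beta)^TP(\theta-c\beta)+\sigma^{-1}(\sigma\theta-c\beta)^TQ(\sigma\theta-c\beta)\\
&=(\sigma^2-1)\Big[\theta^TB\theta-\theta^T(A+B)\beta+\frac{c^2}{\sigma}\beta^TA\beta\Big]\\
&=(\sigma^2-1)\Big[\Big(\frac{c^2}{\sigma}-1\Big)\beta^TA\beta-(\theta-\beta)^T(A\beta-B\theta)\Big].
\end{aligned}$$

Since $c^2/\sigma-1=(\sigma-1)^2/(4\sigma)$, this proves (A.1). (The number $c^2/\sigma$ is the familiar constant of the Kantorovich inequality.)

At $(\hat\beta,\hat\theta)$, the left side of (A.1) equals $\|\hat\theta-\hat\beta\|_2^2$ by (2), which gives (11). For equality, take $\lambda=1/(\sigma\rho)$ in the example (6). ∎

### A.2 Proof of Theorem 3

We add two optimality inequalities so that the loss cancels, a standard device in stability analysis (e.g., [1]). Write $d=\hat\theta-\hat\beta$ and $F(x)=f(x)+x^TAx$. The function $F(x)-x^T(A+\mu I)x$ is convex on $K$, so for $0<t<1$,

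$$F(\hat\beta)\le F(\hat\beta+td)\le(1-t)F(\hat\beta)+tF(\hat\theta)-t(1-t)\,d^T(A+\mu I)d.$$

Subtract $F(\hat\beta)$, divide by $t$, and let $t\to0$. This gives $d^T(A+\mu I)d\le F(\hat\theta)-F(\hat\beta)$, that is,

$$\mu\|d\|_2^2\le f(\hat\theta)-f(\hat\beta)+2d^TA\hat\beta.$$

Exchanging the roles of the two problems gives

$$\mu\|d\|_2^2\le f(\hat\beta)-f(\hat\theta)-2d^TB\hat\theta.$$

Averaging these and applying (A.1),

$$\mu\|d\|_2^2\le d^T(A\hat\beta-B\hat\theta)\le\frac{(\sigma-1)^2}{4\sigma}\,\hat\beta^TA\hat\beta.$$

This is (11) with its right-hand side divided by $\mu$. The corresponding forms of (4) and (5) follow because $(\sigma-1)^2/(4\sigma)\le\sigma-1$, and $\sigma-1$ equals $\epsilon$ in case (a) and $1+2\epsilon$ in case (b). ∎
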